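# The Pólya lattice: type and posterior rates of the extended Bernstein prior at infinite depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

The reinforced urns of the extended Bernstein prior are run without stopping. The resulting random probability measure, the Pólya lattice, involves no partition of the sample space and includes the Dirichlet process. For urn masses that are comparable within geometric blocks of levels, away from the boundary, two series determine whether the measure is discrete, singular continuous or absolutely continuous. Sufficiently fast polynomial growth of the masses gives densities of any prescribed smoothness above one. With a hyperprior on smoothness values in $[\alpha_0,\infty)$, $\alpha_0>1$, the posterior converges at the minimax rate $n^{-\beta/(2\beta+1)}$, with no logarithmic factor, at every strictly positive density of smoothness $\beta\ge\alpha_0$. The same holds if the urns are stopped at any level $K_n\ge n$.

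## 1 Introduction

A Bernstein density of degree $m$ is a mixture of the beta densities

$$b_{m,i}(x)=(m+1)\binom mi x^i(1-x)^{m-i},\qquad 0\le i\le m .$$

Petrone (1999) obtained a prior by taking a random degree and Dirichlet weights. Trippa (2008, Chapter 3; see also Trippa, Bulla and Petrone (2011)) generated the weights by a reinforced urn process (Muliere et al. (2000)) on the Pascal triangle. He asked whether this extended Bernstein prior can improve the convergence rates in density estimation.

For densities of smoothness $\beta\le2$, Ghosal (2001) and Kruijer and van der Vaart (2008) give the rate $n^{-\beta/(2\beta+2)}$ for Petrone's prior, up to logarithms. The latter authors reach the minimax exponent for $\beta\le1$ by coarsening the weights. Rousseau (2010) reaches it for all $\beta$ with different beta mixtures, again up to logarithms. Adaptation without logarithms is known for exponential series priors (Gao and Zhou (2016)), which are not generated by urns.

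The classical urn prior for densities is the Pólya tree. With $\mathrm{Beta}(a_j,a_j)$ splits it is discrete for $a_j=2^{-j}$, singular continuous for $a_j=1$, and absolutely continuous if $\sum 1/a_j<\infty$ (Kraft (1964), Ferguson (1974)). Its densities jump at the partition points, and the optimal rates of Castillo (2017) concern $\beta\le1$. Randrianarisoa (2022) passes this barrier, up to logarithms, by averaging shifted trees in a way that depends on the sample size. Canale and Dunson (2016) attach beta kernels to a binary tree.

In Trippa's triangle, unlike a tree, paths recombine. We show that this has two consequences.

1. The three types of random measure all occur, and two series decide among them (Theorem 1).
2. Recombination smooths the density to any order (Theorem 2). One fixed hierarchical urn prior then attains the exact minimax rate at positive densities of every smoothness $\beta\ge\alpha_0>1$ (Theorem 3). Its stopped version answers Trippa's question in this range.

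The urns define a random walk in a beta environment. Homogeneous walks of this kind were studied by Le Jan and Lemaire (2004) and Barraquand and Corwin (2017). The limiting case of zero masses is the coalescing Pólya web of Urbán (2026).

Section 2 defines the model. Section 3 determines its type and Section 4 treats inference. Section 5 lists limitations. All proofs are in the Appendix.

## 2 Reinforced urns on the Pascal triangle

To each site $(m,i)$, $0\le i\le m$, attach

$$p=p_{m,i}=\frac{i+1}{m+2},\qquad q=1-p,\qquad c=c_{m,i}\in(0,\infty].$$

The site holds a Pólya urn with masses $cp$ and $cq$ of two colors, which send a walker to $(m+1,i+1)$ and $(m+1,i)$ respectively. Successive walkers start from $(0,0)$ and reinforce the colors they draw. The proportion $p$ is the centering condition (3.8) of Trippa (2008). By de Finetti's theorem the scheme has the following equivalent form.

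**Definition 1.** *Let $\xi_{m,i}\sim\mathrm{Beta}(cp,cq)$ be independent, with $\xi_{m,i}=p$ if $c=\infty$. Given $\xi$, let $S_m$ be the Markov chain with $S_0=0$ that moves from $i$ to $i+1$ with probability $\xi_{m,i}$ and otherwise stays at $i$. The Pólya lattice with masses $(c_{m,i})$ is the conditional law $P$ of $L=\lim S_m/m$ given $\xi$.*

A single walker meets each urn at most once, so unconditionally it is an ordinary Pólya urn. Hence $p_{m,S_m}$ is a martingale, $S_m$ and $L$ are uniform, and $L$ has density $b_{m,i}$ given $S_m=i$. In particular $P$ is centered on the uniform distribution.

Let $\mathcal F_m=\sigma(\xi_{l,i}:l<m)$ and $W_{m,i}=\Pr(S_m=i\mid\xi)$. Then $E(P\mid\mathcal F_m)$ has density $f_m=\sum_iW_{m,i}b_{m,i}$, and

$$f_{m+1}-f_m=\sum_iW_{m,i}(\xi_{m,i}-p)\,d_{m,i},\qquad d_{m,i}(x)=b_{m+1,i+1}(x)-b_{m+1,i}(x)=b_{m,i}(x)\frac{x-p}{pq}.\tag{1}$$

If $c=\infty$ from level $K$ on, then $P$ has density $f_K$. This is the extended Bernstein prior whose walkers return to the root exactly at level $K$. We say that the lattice is *stopped at $K$*.

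The next fact is a version of Theorem 3.2 of Trippa (2008); see also Sabot (2011).

**Proposition 1.** *Let $c_{m,i}=M/(m+1)$. Place i.i.d. $\mathrm{Gamma}(M/(k+1))$ masses, independent of $\xi$, on level $k$ and transport them by $\xi$. Then the masses on each level $m\ge k$ are i.i.d. $\mathrm{Gamma}(M/(m+1))$. Consequently $P$ is a Dirichlet process with total mass $M$ and uniform base measure.*

## 3 The type of the random measure

Let $\mathcal B_\delta$ be the set of sites with $\delta\le p_{m,i}\le1-\delta$. Call the levels $4^j\le m<4^{j+1}$ the $j$-th *block*. We assume that there is a positive sequence $(a_j)$ such that, for every $\delta>0$ and some $C_\delta$,

$$C_\delta^{-1}a_j\le c_{m,i}\sqrt m\le C_\delta a_j\qquad\text{on the sites of }\mathcal B_\delta\text{ in block }j.\tag{2}$$

The sequence $(a_j)$ is otherwise arbitrary.

**Theorem 1.** *Under (2), almost surely:*

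1. *$P$ is discrete if $\sum a_j<\infty$;*
2. *$P$ is absolutely continuous if $\sum1/a_j<\infty$;*
3. *$P$ is singular and has no atoms if both series diverge.*

The three cases are exhaustive, so each condition is also necessary. A whole block of the lattice thus plays the role of one level of a Pólya tree.

For $c_{m,i}=(m+1)^\gamma$, the measure is discrete if $\gamma<-1/2$, singular continuous if $\gamma=-1/2$, and absolutely continuous if $\gamma>-1/2$. The Dirichlet process is the case $\gamma=-1$. Constant masses give a density, in contrast with the tree.

## 4 Smoothness and posterior convergence rates

Let $\|\cdot\|$ be the norm of $L^2[0,1]$ and $H_R$ the orthogonal projection on the polynomials of degree at most $R$. Set

$$\mathcal A^\beta=\Big\{g:\ \sup_{R\ge1}R^\beta\|g-H_Rg\|<\infty\Big\}.$$

By Jackson's theorem this class contains the Hölder class $C^\beta[0,1]$. For $\beta>1$ its elements have continuous versions, and the minimax $L^2$ rate over its balls is $n^{-\beta/(2\beta+1)}$.

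Let $\Pi_\alpha^K$ be the lattice with masses $c_{m,i}=(m+1)^{\alpha-1/2}$, stopped at $K\le\infty$.

**Theorem 2.** *If $\alpha>1$, then under $\Pi_\alpha^\infty$ the densities $f_m$ almost surely converge uniformly to a density $f\in\mathcal A^\alpha$ of $P$.*

**Theorem 3.** *Fix $\alpha_0>1$, a positive continuous probability density $\varpi$ on $[\alpha_0,\infty)$, and levels $n\le K_n\le\infty$. Let $\Pi=\int\Pi_\alpha^{K_n}\varpi(\alpha)\,d\alpha$. Let $X_1,\dots,X_n$ be i.i.d. from a density $g\in\mathcal A^\beta$, where $\beta\ge\alpha_0$ and $\min g>0$. Then, for some constant $M$,*

$$E_g\,\Pi\big(\|f-g\|>Mn^{-\beta/(2\beta+1)}\mid X_1,\dots,X_n\big)\to0 .$$

*The same holds for the prior $\Pi_\beta^{K_n}$.*

The rate also holds in the $L^1$ and Hellinger distances, since $\min g>0$. With $K_n=\infty$ the hierarchical prior depends on neither $n$ nor $\beta$. With $K_n=n$ it is, given $\alpha$, an extended Bernstein prior in the original sense.

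The proof rests on matching bounds for the prior mass of small balls. The lower bound steers the urns by a feedback rule. The upper bound shows that a lattice that is too rough is unlikely to cancel its own noise.

## 5 Final remarks

Theorem 3 does not cover $\beta\le1$, densities with zeros, or the Poisson and geometric stopping rules used in the examples of Trippa (2008). The restriction $\beta>1$ enters because the proof controls the mass at every site with exponentially high probability. The Hausdorff dimension of $P$ in the critical case $c_{m,i}=\theta/\sqrt{m+1}$ is left open.

## Appendix

The symbols $\lesssim$ and $\asymp$ hide constants. The letter $\kappa$ denotes small positive constants.

### A.1 Proof of Proposition 1

If $G\sim\mathrm{Gamma}(c)$ is independent of $\xi\sim\mathrm{Beta}(cp,cq)$, then $G\xi$ and $G(1-\xi)$ are independent gamma variables with shapes $cp$ and $cq$. Site $(m+1,i)$ therefore receives the total shape

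$$\frac M{m+1}\cdot\frac{i+(m+1-i)}{m+2}=\frac M{m+2},$$

independently of the other sites on its level. Taking $k=0$ shows that $W_m$ is symmetric Dirichlet with total mass $M$. The measures $\sum_iW_{m,i}\delta_{p_{m,i}}$ converge weakly to $P$ almost surely, and in law to the Dirichlet process. □

### A.2 Proof of Theorem 1

**Two walkers.** Let $S,S'$ be conditionally independent given $\xi$, with limits $L,L'$. Unconditionally the pair is a Markov chain. Write $E_m$ for expectation given its past, and put $D_m=S_m-S'_m$.

If $D_m\ne0$, the next steps are independent; put $s_m=0$. If $D_m=0$, the walkers separate with probability $s_m=2pq\,c/(1+c)$. Since $D_m$ cannot jump over zero,

$$E_m|D_{m+1}|=\frac{m+3}{m+2}|D_m|+s_m .\tag{3}$$

Start the walkers at level $k\ge1$ from sites with values $p,p'$. Azuma's inequality gives

$$\Pr\Big(\sup_m|p_{m,S_m}-p|>t\Big)\le2e^{-kt^2/2}.\tag{4}$$

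Put $z=|p-p'|$. Dividing (3) by $m+3$ and summing,

$$E\sum_{m\ge k}\frac{s_m}{m+3}=E|L-L'|-z\le2E\big(|L-p|-\tfrac z2\big)^++2E\big(|L'-p'|-\tfrac z2\big)^+ .$$

Hence, for arbitrary masses,

$$E\sum_{k\le m<4k}s_m\lesssim\sqrt k\,e^{-k(p-p')^2/8}.\tag{5}$$

Let $U_m=|D_m|/\sqrt{m+2}$, and now let $p,p'$ refer to the current sites. By (3), and by computing the conditional variance,

$$\frac{s_m}{\sqrt{m+3}}\le E_mU_{m+1}-U_m\le\frac{U_m}{2(m+2)}+\frac{s_m}{\sqrt{m+3}},\qquad E_mU_{m+1}^2-U_m^2\ge\frac{pq+p'q'}{m+3}1_{\{D_m\ne0\}}.\tag{6}$$

Let $P_{m,i}$ be the law of $L$ given $\xi$ for a walker started at $(m,i)$, so that $P=\sum_iW_{m,i}P_{m,i}$. The theorem follows from four implications.

**(a) If $\sum a_j<\infty$, then $P$ is discrete.** Fix $\delta<1/4$ and $\eta=\sqrt{\delta/3}$. Start both walkers at $(k,i)\in\mathcal B_{2\delta}$, with $k=4^J$ large. Let $\tau$ be the first level at which $U_m\ge\eta$ or a walker leaves $\mathcal B_\delta$.

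Before $\tau$ we have $pq+p'q'\ge\delta$. By (6), the drift of $V=U-U^2/(4\eta)$ is then at most $s_m/\sqrt{m+3}\lesssim a_j/m$ in block $j$. Up to $\tau$ we have $U\le2\eta$, so $V\ge U/2$. Optional stopping and (4) give

$$\Pr(\tau<\infty)\lesssim\sum_{j\ge J}a_j+e^{-k\delta^2/2}.$$

On $\{\tau=\infty\}$ we have $L=L'$. The expected nonatomic mass of $P_{k,i}$ is at most $1-E\sum_xP_{k,i}(\{x\})^2=\Pr(L\ne L')$. Also $W_{k,i}$ is independent of $P_{k,i}$ and has mean $1/(k+1)$. So the expected nonatomic mass of $P$ is at most $4\delta+o(1)$ as $J\to\infty$. It is therefore zero.

**(b) If $\sum a_j=\infty$, then $P$ has no atoms.** Start both walkers at the root. Given the past, $L-L'$ has mean $D_m/(m+2)$ and variance at most $1/(m+2)$. By Cauchy–Schwarz,

$$E_m1_{\{L\ne L'\}}\ge U_m^2/(1+U_m^2).$$

By Lévy's zero-one law, $U_m\to0$ on $\{L=L'\}$.

By (6), $U+U^2$ is a submartingale with drift at least

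$$pq\,\min\Big\{\frac{2c}{(1+c)\sqrt{m+3}},\frac1{m+3}\Big\}.$$

It is bounded when stopped as $U$ first exceeds a given constant. Its drifts are therefore almost surely summable on $\{\sup U<\infty\}$.

But $S$ eventually stays in some $\mathcal B_\delta$, where block $j$ contributes at least a constant times $\min(a_j,1)$. These terms are not summable. Thus $E\sum_xP(\{x\})^2=\Pr(L=L')=0$.

**(c) If $\sum1/a_j<\infty$, then $P$ is absolutely continuous.** First replace $\xi$ by $p$ outside $\mathcal B_\delta$. On $\mathcal B_\delta$ we have $\|b_{m,i}\|_\infty\lesssim\sqrt m$, so $\|d_{m,i}\|^2\lesssim m^{-1/2}$. Moreover $EW_{m,i}^2=\Pr(S_m=S'_m=i)$, and $\operatorname{Var}\xi_{m,i}$ is the separation probability divided by $2c$. With $k=4^j$, (1), (2) and (5) give

$$E\|f_{4k}\|^2-E\|f_k\|^2\lesssim\frac1{a_j}E\sum_{k\le m<4k}s_m\lesssim\frac{\sqrt k}{a_j}E\sum_{i,i'}W_{k,i}W_{k,i'}e^{-k(p_{k,i}-p_{k,i'})^2/8}.$$

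Cut $[0,1]$ into intervals $I$ of length $k^{-1/2}$, and let $w_I=\sum_{p_{k,i}\in I}W_{k,i}$. The double sum is $\lesssim\sum_Iw_I^2$. By Chebyshev's inequality, $f_k$ gives mass at least $3w_I/4$ to the union of $I$ and its neighbors. Hence $\sum_Iw_I^2\lesssim k^{-1/2}\|f_k\|^2$, and

$$E\|f_{4k}\|^2\le(1+C/a_j)E\|f_k\|^2 .$$

So the martingale $f_m$ converges in $L^2$, and its limit is a density of the modified $P$. Since all $W_{m,i}$ are positive, every modified $P_{m,i}$ is absolutely continuous too.

Return to the original $\xi$. Consider the paths that pass through $(m,i)$ and stay in $\mathcal B_\delta$ from there on. Their contribution to $P$ is dominated by the modified $P_{m,i}$. Countably many such sets cover almost every path, which proves (c).

**(d) If $\sum1/a_j=\infty$, then $P$ is singular.** We use size biasing, as in Kahane and Peyrière (1976). Fix $x\in(0,1)$; constants may depend on $x$. Let $Q_x$ be the law of $\xi$ given $L=x$. It has density $f_m(x)$ on $\mathcal F_m$ with respect to the prior. Under this conditioning $S$ has i.i.d. Bernoulli$(x)$ steps. Given $S$, the $\xi_{m,i}$ are independent, and each visited urn is updated by its draw.

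It suffices to show that $Q_x$ is singular to the prior. Indeed, then $f_m(x)\to\infty$ almost surely under $Q_x$, so $P$ is carried by $\{x:f_m(x)\to\infty\}$. This set is Lebesgue null by Fatou's lemma.

*Reduction to one block.* Let $k=4^j$. The marginal of $Q_x$ on block $j$ has density $Y_j$, equal to $f_{4k}(x)$ computed from uniform masses at level $k$. Put

$$\Theta_j=\frac{Y_j-1}{Y_j+1},\qquad\Delta_j=E\frac{(Y_j-1)^2}{Y_j+1}.$$

Then $E_{Q_x}\Theta_j-E\Theta_j=\Delta_j=E_{Q_x}\Theta_j^2+E\Theta_j^2$.

Under the prior the $\Theta_j$ are independent. Under $Q_x$, blocks $j<l$ depend on each other only through $(S_{4^{j+1}},S_{4^l})$. The maximal correlation of partial sums $S_u,S_v$, $u\le v$, of i.i.d. variables with finite variance is $\sqrt{u/v}$ (Dembo et al. (2001)). Hence $|\operatorname{Corr}(\Theta_j,\Theta_l)|\le2^{j+1-l}$.

So the two means of $\sum_{j\le J}\Theta_j$ differ by $\sum_{j\le J}\Delta_j$, and both variances are $O(\sum_{j\le J}\Delta_j)$. By Chebyshev's inequality, singularity follows once $\sum\Delta_j=\infty$.

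*Reduction to Dirichlet masses.* The function $(y-1)^2/(y+1)$ is convex and 3-Lipschitz on $[0,\infty)$. Take $\delta=\min(x,1-x)/2$. Changing the masses outside $\mathcal B_\delta$ changes $Y_j$ in $L^1$ by at most twice the probability that the Bernoulli walk is outside $\mathcal B_\delta$ at some level of block $j$. These probabilities are summable.

Increasing a mass decreases $\xi_{m,i}$ in convex order, because the two beta densities have equal means and cross twice. Since $Y_j$ is affine in each $\xi_{m,i}$, this decreases $\Delta_j$. It is therefore enough to prove $\Delta_j\gtrsim1/\theta$, for large $j$, when the masses in block $j$ are

$$M/(m+1),\qquad M=\theta\sqrt k,\qquad\theta=\theta_0\max(1,a_j),$$

with $\theta_0$ a large constant. Write $Y=Y_j$ and $c=M/(k+1)$, and let $W$ start from uniform masses at level $k$.

*Upper moments.* Let $\tilde W$ start instead from $G_l/M$, with $G_l$ i.i.d. $\mathrm{Gamma}(c)$. Then $Y=E(\tilde Y\mid\xi)$, where $\tilde Y=\sum_i\tilde W_{4k,i}b_{4k,i}(x)$. By Proposition 1, the $r$-th cumulant of $\tilde Y$ is at most

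$$(r-1)!\,\big(\max_ib_{4k,i}(x)/M\big)^{r-1}\lesssim\theta^{1-r}.$$

Jensen's inequality gives $E(Y-1)^4\lesssim\theta^{-2}$. By Cauchy–Schwarz,

$$(\operatorname{Var}Y)^2\le\Delta_j\,E[(Y-1)^2(Y+1)]\lesssim\Delta_j/\theta .$$

It remains to show $\operatorname{Var}Y\gtrsim1/\theta$.

*Variance.* Let $\mathcal R$ be the set of sites in the block with $1\le\sqrt k(p_{m,i}-x)\le2$, so that $|\mathcal R|\asymp k^{3/2}$. By the local limit theorem, $|d_{m,i}(x)|\gtrsim1$ on $\mathcal R$. Thus (1) gives

$$\operatorname{Var}Y\gtrsim\frac1{1+c}\sum_{\mathcal R}EW_{m,i}^2 .$$

If $c\ge1$, the bound $EW_{m,i}^2\ge(m+1)^{-2}$ suffices.

Let $c<1$, and let $\Gamma_l(m,i)$ be the probability given $\xi$ of going from $(k,l)$ to $(m,i)$. By Proposition 1,

$$\frac c{4M^2}\le E\tilde W_{m,i}^2=EW_{m,i}^2+\frac c{M^2}\sum_lE\Gamma_l(m,i)^2 .$$

The number $t_l=\sum_{\mathcal R}E\Gamma_l(m,i)^2$ is the expected time that two walkers from $(k,l)$ spend together in $\mathcal R$. There they separate with probability $\gtrsim c$, so (5) gives $t_l\lesssim\sqrt k/c\asymp k/\theta$. By (4), also $t_l\lesssim k(1+\sqrt k|p_{k,l}-x|)^{-2}$.

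Summing the smaller bound gives $\sum_lt_l\lesssim k^{3/2}\theta^{-1/2}$, which is below $|\mathcal R|/8$ for large $\theta_0$. Hence

$$\sum_{\mathcal R}EW_{m,i}^2\ge\frac{c|\mathcal R|}{8M^2}\asymp\frac1\theta .\qquad\square$$

### A.3 Concentration bounds and proof of Theorem 2

From now on $\gamma=\alpha-1/2$, and we assume only that $c_{m,i}=c_m\in[(m+1)^\gamma,\infty]$. Constants are uniform over such masses and over $\alpha$ in compact subsets of $(1,\infty)$.

**Spectral identities.** Let $\ell_r$ be the orthonormal Legendre polynomials on $[0,1]$, so $\|\ell_r\|_\infty=\sqrt{2r+1}$. Put

$$h_{m,r}(i)=\int\ell_rb_{m,i},\qquad\nabla_m\phi(i)=\int\phi\,d_{m,i},\qquad\langle u,v\rangle_m=\frac1{m+1}\sum_iu(i)v(i).$$

The diagonalization of the Bernstein–Durrmeyer operator (Derriennic (1981)) states that

$$\langle h_{m,r},h_{m,s}\rangle_m=\lambda_{m,r}1_{\{r=s\}},\qquad\lambda_{m,r}=\prod_{t=1}^r\frac{m+1-t}{m+1+t}.$$

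Since $h_{m,r}(S_m)$ is a martingale and $S_m$ is uniform,

$$\langle pq\nabla_m\ell_r,\nabla_m\ell_s\rangle_m=\mu_{m,r}1_{\{r=s\}},\qquad\mu_{m,r}=\lambda_{m+1,r}-\lambda_{m,r}=\frac{r(r+1)\lambda_{m+1,r}}{(m+1)(m+2)}.\tag{7}$$

The product gives $\lambda_{m,r}\le e^{-r^2/(m+1)}$, and $\lambda_{m,r}\gtrsim1$ for $r^2\le m$. Thus, for $m,r\ge1$,

$$\mu_{m,r}\lesssim(r/m)^2e^{-r^2/(3m)},\qquad\mu_{m,r}\gtrsim(r/m)^2\ \text{ if }r^2\le m.\tag{8}$$

Put $Z_{m,i}=(m+1)W_{m,i}$ and $A_m=\max_iZ_{m,i}$. Then $f_m(x)$ is the Binomial$(m,x)$ average of $Z_m$. This linear map is inverted by

$$Z_m=\sum_{r\le m}\langle f_m,\ell_r\rangle\,h_{m,r}/\lambda_{m,r}.\tag{9}$$

If $\xi=p$ between levels $k$ and $m$, then $Z_m=T_{k,m}Z_k$. Here $T_{k,m}Z_k(i)$ is the hypergeometric average of $Z_k$, for $k$ draws from $m$ items of which $i$ are marked. In general,

$$Z_{m+1}=T_{m,m+1}Z_m+\mathcal D_m(W_m(\xi_m-p)),\qquad\mathcal D_mv(i)=(m+2)(v(i-1)-v(i)),$$

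with $v=0$ outside $\{0,\dots,m\}$.

**A Bernstein inequality.** Write $\xi=G_1/(G_1+G_2)$, with independent gamma variables of shapes $cp$ and $cq$. Then $\xi-p=E[(qG_1-pG_2)/c\mid\xi]$. By Jensen's inequality,

$$Ee^{u(\xi-p)}\le e^{u^2pq/c}\qquad(|u|\le c/2).\tag{10}$$

Call $\mathcal F_{m+1}$-measurable variables $\zeta_{m,i}$ *admissible* if, given $\mathcal F_m$, they are independent and centered, with $Ee^{u\zeta}\le e^{8u^2pq/c_m}$ for $|u|\le c_m/4$. The choice $\zeta=\xi-p$ is admissible.

Let $y_{m,i}$ be $\mathcal F_m$-measurable, with $\sum y_{m,i}^2pq/c_m\le v$ and $|y_{m,i}|/c_m\le w$. The martingale $\sum y\zeta$ has variance $\lesssim v$, and the exponential maximal inequality gives

$$\Pr\Big(\sup_m\Big|\sum_{l<m}\sum_iy_{l,i}\zeta_{l,i}\Big|>C(\sqrt{vt}+wt)\Big)\le2e^{-t}.\tag{11}$$

For a single level and $\zeta=\xi-p$, the gamma comparison also bounds the conditional fourth moment by $3v^2+6vw^2$.

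Condition on $\mathcal F_k$, $k\ge1$, and fix $A$. Let $\chi_m\in\{0,1\}$ be $\mathcal F_m$-measurable and vanish when $A_m>A$. For admissible $\zeta$ put

$$\nu_m=\chi_m\sum_iW_{m,i}\zeta_{m,i}d_{m,i}.$$

If $\phi=\sum\phi_r\ell_r$, the coefficients of $\langle\nu_m,\phi\rangle$ are $y=\chi_mW_m\nabla_m\phi$. By (7) and $pq\gtrsim1/m$,

$$\sum_iy_{m,i}^2pq\le\frac{A^2}m\sum_r\mu_{m,r}\phi_r^2,\qquad\max_iy_{m,i}^2\lesssim A^2\sum_r\mu_{m,r}\phi_r^2.\tag{12}$$

Let $J_R=H_{2R}-H_R$.

**Lemma 1.** *For an integer $R\ge1$ and $B\ge1$, with probability at least $1-2e^{-BR}$,*

$$\sup_m\Big\|J_R\sum_{k\le l<m}\nu_l\Big\|\lesssim BAR^{-\alpha}.$$

*Proof.* For $\phi$ of norm at most one in the range of $J_R$, (8) and (12), taken over all levels, give

$$v\lesssim A^2R^{-2\alpha-1},\qquad w\lesssim AR^{-2\alpha}.\tag{13}$$

This remains true if $\phi$ varies predictably with the level. Apply (11) with $t=(B+2)R$ on a $1/2$-net of the unit sphere with at most $5^R$ points, and use $\alpha>1$. □

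**Lemma 2.** *For large $k$ and $k^{-1/5}\le\eta\le1$, with probability at least $1-e^{-\kappa\eta^2k^\gamma}$,*

$$\sup_m\Big\|\sum_{k\le l<m}\chi_lT_{l+1,m}\mathcal D_l(W_l\zeta_l)\Big\|_\infty\le\eta A .$$

*Proof.* Let $k_s=2^sk$. Since $T$ is a contraction in supremum norm, it suffices to bound by $2^{-s/8}\eta A/13$ each sum over $k_s\le l<m$ with $m\le2k_s$.

At site $(m,i)$ that sum has coefficients $\chi_lW_{l,i'}(\psi_{l+1}(i'+1)-\psi_{l+1}(i'))$, where $\psi_l(i')=(m+1)\Pr(S_m=i\mid S_l=i')$. The martingale $\psi_l(S_l)$ lies in $[0,m+1]$ and has final second moment $m+1$. Hence $v\le2A^2k_s^{-\gamma}$ and $w\le2Ak_s^{-\gamma}$.

Apply (11) with $t=\kappa\eta^22^{-s/4}k_s^\gamma\ge\kappa\eta^2k^\gamma2^{s/4}$. There are $O(k_s^2)$ sites for each $s$, and $\eta^2k^\gamma\ge k^{1/10}$. A union bound concludes. □

Take $\zeta=\xi-p$, $A=2A_k$, $\chi_m=1_{\{A_m\le A\}}$ and $\eta\le1/2$. On the event of Lemma 2, induction gives $\chi_m=1$ for all $m\ge k$. Therefore

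$$\|Z_m-T_{k,m}Z_k\|_\infty\le2\eta A_k,\qquad\|f_m-f_k\|_\infty\le2\eta A_k\qquad(m\ge k).\tag{14}$$

**Proof of Theorem 2.** By Borel–Cantelli, (14) holds with $\eta=k^{-1/5}$ for all large $k$. Thus $\sup A_m<\infty$, and $f_m$ converges uniformly to some $f$. This is a density of $P$, because $E(P\mid\mathcal F_m)\to P$ weakly. Lemma 1 with $k=1$, $B=1$, integer $A$ and $R=2^s$, together with Borel–Cantelli, gives $\|J_Rf\|=O(R^{-\alpha})$. □

### A.4 Regularity and an upper bound on prior mass

Fix a continuous density $g$ with minimum $g_->0$ and maximum $g_+$.

**Lemma 3.** *Let $B\ge1$. For large $N$ there is an event $\mathcal G_N$, of prior probability at least $1-5e^{-BN}$, on which:*

1. *$\|f-g\|_\infty\le2N\|f-g\|+o(1)$;*
2. *$|Z_{m,i}-f(i/m)|\le o(1)\|f\|_\infty$ for all $m\ge N^2/\log N$ and all $i$;*
3. *$\|f-H_Nf\|\lesssim B\|f\|_\infty N^{-\alpha}$.*

*The terms $o(1)$ are deterministic.*

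*Proof.* Choose $\epsilon\in(0,1/4)$ with $(2-\epsilon)\gamma-2\epsilon>1$. Let $\eta=N^{-\epsilon}$ and $k_s=2^s\lceil N^{2-\epsilon}\rceil$ for $0\le s\le\lceil3/\epsilon\rceil$. Outside probability $e^{-BN}$, (14) holds for all these $k_s$.

Write $\mathrm{Bin}_{k,x}$ for the binomial probabilities. With $x=i/(2k)$, the weights of $T_{k,2k}$ at $i$ are

$$\mathrm{Bin}_{k,x}(l)\,\frac{\mathrm{Bin}_{k,x}(i-l)}{\mathrm{Bin}_{2k,x}(i)}\lesssim\mathrm{Bin}_{k,x}(l),$$

by Stirling's formula. So (14) yields $A_{k_{s+1}}\le C\|f\|_\infty+C\eta A_{k_s}$. Since $A_{k_0}\le N^2$ and $\|f\|_\infty\ge1$, the last of these levels, call it $k$, satisfies $A_k\lesssim\|f\|_\infty$.

Hypergeometric and binomial averages of $Z_k$ differ by at most $4kA_k/m$ (Diaconis and Freedman (1980)). With (14) this gives (ii).

Next, $|f_k'|\le kA_k$, so $f$ oscillates by $o(1)\|f\|_\infty$ on intervals of length $N^{-2}$. The average of $|f-g|$ over such an interval is at most $N\|f-g\|$. This gives (i).

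Finally, (9) gives $\|f_k-H_Nf_k\|^2\le A_k^2e^{-N^2/(k+1)}$. Apply Lemma 1 to $f-f_k$, with $A=2A_k$ and $R=N,2N,4N,\dots$. This gives (iii) outside a further probability $4e^{-BN}$. □

**Lemma 4.** *Suppose $c_m=(m+1)^\gamma$ for $m<N^2$. For every $\varrho$ there is $\kappa>0$ such that, for large $N$,*

$$\Pr(\|f-g\|\le\varrho N^{-\alpha})\le e^{-\kappa N}.$$

*Proof.* Let $R=\lfloor\delta N\rfloor$, with $\delta<1/3$ and $\varrho\delta\le1$, and put $V_m=J_R(f_m-g)$. The constants below do not depend on $\delta$.

Work on the intersection of the ball with $\mathcal G_N$, for $B=1$. There $\|V_\infty\|\le\varrho\delta R^{-\alpha}$. By Lemmas 3 and 1, outside probability $2e^{-R}$,

$$g_-/2\le Z_{m,i}\le2g_+\ \text{ for all }i,\qquad\|V_m\|\le CR^{-\alpha}\tag{15}$$

for every $m\ge R^2$. Let $\chi_m$ be the indicator that (15) holds at level $m$, and put $\Delta V_m=V_{m+1}-V_m$. When all these $\chi_m$ equal one,

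$$\|V_\infty\|^2\ge\sum_{4R^2\le m<8R^2}\|\Delta V_m\|^2-2\sup_l\Big|\sum_{R^2\le m<l}\chi_m\langle V_m,\Delta V_m\rangle\Big|.\tag{16}$$

Consider a level in the first sum with $\chi_m=1$. By (7) and (8),

$$E(\|\Delta V_m\|^2\mid\mathcal F_m)\gtrsim R^{-2\alpha-2}.$$

Each of the $R$ coordinates of $\Delta V_m$ has $v\lesssim R^{-2\alpha-3}$ and $w\lesssim R^{-2\alpha}$. The fourth moment bound after (11) gives

$$E(\|\Delta V_m\|^4\mid\mathcal F_m)\lesssim R^2(R^{-4\alpha-6}+R^{-6\alpha-3})\lesssim R^{-4\alpha-3}.$$

Apply Chernoff's bound, using $e^{-y}\le1-y+y^2/2$ with $y$ a small multiple of $R^{2\alpha+1}\|\Delta V_m\|^2$. It shows that, outside probability $e^{-\kappa R}$, the first sum is at least $\kappa_1R^{-2\alpha}$ whenever all $\chi_m=1$.

By (13), the martingale in (16) has $v\lesssim R^{-4\alpha-1}$ and $w\lesssim R^{-3\alpha}$. Use (11) with $t=\kappa R$ and $\kappa$ small. The subtracted term is then at most $\kappa_1R^{-2\alpha}/2$, outside probability $2e^{-\kappa R}$.

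If $\varrho^2\delta^2<\kappa_1/2$, this contradicts the bound on $\|V_\infty\|$. So the ball is contained in the union of the exceptional events. □

### A.5 A lower bound on prior mass

**Lemma 5.** *Let $g\in\mathcal A^\beta$, with $\beta>1$ and $g_->0$. Suppose $c_m\ge(m+1)^{\beta-1/2}$ for all $m$, and $c_m\le3(m+1)^{\beta-1/2}$ for $m<N^2$. Then, for some $C$ and all large $N$,*

$$\Pr\big(\|f-g\|\le CN^{-\beta},\ f\ge g_-/4\big)\ge e^{-CN}.$$

*Proof.* Let $k$ be a large integer that does not depend on $N$. The constants in $\lesssim$ do not depend on $k$.

*Step 1: the first $k$ levels.* Let $g_r=\langle g,\ell_r\rangle$. Since $\beta>1$, we have $\sum|g_r|\sqrt{2r+1}<\infty$. Put

$$Z^*=\sum_{r\le\sqrt k}g_rh_{k,r}/\lambda_{k,r},$$

which corresponds to $f_k=H_{\sqrt k}g$ and has average one. By dominated convergence, $\max_i|Z^*(i)-\int gb_{k,i}|\to0$ as $k\to\infty$. In particular $Z^*$ is positive.

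Choose an endpoint with law $Z^*/(k+1)$, and then a uniform path to it. This is a Markov chain with transition probabilities in $(0,1)$. So $Z^*$ is a possible value of $Z_k$, and the event

$$\|Z_k-Z^*\|_\infty\le k^{-1-\beta}$$

has probability bounded below, uniformly in the allowed masses. Condition on $\mathcal F_k$ within this event. Then $g_-/2\le Z_k\le g_++g_-/2$.

*Step 2: tilting one urn.* For $\vartheta\in[1/2,3/2]$ let $\xi'=\vartheta\xi/(\vartheta\xi+1-\xi)$. Since $c\ge1$, the shift $E\xi'-p$ has the sign of $\vartheta-1$ and size at least $|\vartheta-1|pq/4$. So any shift $u$ with $|u|\le pq/8$ is attained with $|\vartheta-1|\le4|u|/(pq)$.

The tilt amounts to rescaling either one of $G_1,G_2$. Its Kullback–Leibler divergence from the original law is therefore

$$\lesssim c\min(p,q)(\vartheta-1)^2\lesssim cu^2/(pq).$$

The map $\xi\mapsto\xi'$ is 2-Lipschitz. With an independent copy $\tilde\xi$, symmetrization gives $Ee^{t(\xi'-E\xi')}\le E\cosh(2t(\xi-\tilde\xi))$. By (10), $\zeta=\xi'-p-u$ is admissible.

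*Step 3: the feedback.* Set $\epsilon=(\beta-1)/4$, $\Lambda=\beta+1$, $A=g_++g_-$, and

$$e_r(m)=\langle f_m-g,\ell_r\rangle,\qquad\mathcal E_m=\sum_{1\le r\le\sqrt m}e_r(m)^2/r^2 .$$

Note that $e_0=0$. Let $\tau$ be the first $m\ge k$ at which some $Z_{m,i}\notin[g_-/4,A]$, or at which $m\le N^2$ and $\mathcal E_m>m^{-2-2\epsilon}$. Define a law $Q$ by shifting the urns at levels $k\le m<\min(\tau,N^2)$ by

$$u_{m,i}=\frac{pq\,\nabla_m\phi_m(i)}{Z_{m,i}},\qquad\phi_m=-\frac\Lambda m\sum_{1\le r\le\sqrt m}\frac{e_r(m)}{\mu_{m,r}}\ell_r .$$

By (7) and (8), $\langle pq\nabla_m\phi_m,\nabla_m\phi_m\rangle_m\lesssim\mathcal E_m$. Hence $|\nabla_m\phi_m|^2\lesssim m^2\mathcal E_m\le m^{-2\epsilon}$, and the shifts are allowed for large $k$. The chain rule gives

$$\mathrm{KL}(Q\,\|\,\text{prior given }\mathcal F_k)\lesssim\sum_{k\le m<N^2}m^{\beta+1/2}E_Q\big[\mathcal E_m1_{\{m<\tau\}}\big].\tag{17}$$

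By (7), the drift of $e_r$ at a shifted level is exactly $-(\Lambda/m)e_r(m)1_{\{r^2\le m\}}$. Take $\chi_l=1_{\{l<\tau\}}$. For $m\le\tau$, $e_r(m)$ equals

$$\bar e_r(m)=\pi_r(k,m)e_r(k)+\sum_{k\le l<m}\pi_r(l+1,m)\langle\nu_l,\ell_r\rangle,\tag{18}$$

where $\pi_r(l,m)=\prod(1-\Lambda/s)$ over $\max(l,r^2)\le s<\min(m,N^2)$. Define $\bar e_r(m)$ by (18) for all $m\ge k$, and define $\bar{\mathcal E}_m$ accordingly.

*Step 4: the error.* Let $r^2\le m\le N^2$. Then $\pi_r(l,m)\le(\max(l,r^2)/m)^\Lambda$. By (8),

$$\pi_r(l+1,m)^2\mu_{l,r}\lesssim(l/m)^{2\Lambda}(r/l)^2 .$$

By (12), the sum in (18) therefore has

$$v\lesssim r^2m^{-\beta-3/2},\qquad w\lesssim rm^{-\beta-1/2}.$$

By Step 1, $e_r(k)$ equals $-g_r1_{\{r>\sqrt k\}}$ plus a sequence supported on $r\le k$ with norm at most $k^{-1-\beta}$. So the first term of (18) contributes to $\bar{\mathcal E}_m$ at most a constant times

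$$m^{-2\Lambda}\sum_{r\le\sqrt m}g_r^2r^{4\Lambda-2}+k^{-2-2\beta}\min(1,k^2/m)^{2\Lambda}\lesssim m^{-1-\beta}.$$

Thus $E_Q\bar{\mathcal E}_m\lesssim m^{-1-\beta}$, and (17) is $O(N)$.

Now use (11) with $t=4\log m$. Outside probability $\sum_{m\ge k}2m^{-7/2}$,

$$\bar{\mathcal E}_m\le Cm^{-1-\beta}\log^2m<m^{-2-2\epsilon}\qquad(k\le m\le N^2).$$

On this event the second condition in the definition of $\tau$ cannot be the one that stops the process.

*Step 5: the masses.* For $m\le\tau$, the difference $Z_m-T_{k,m}Z_k$ is a sum of propagated noise and propagated drifts. By Lemma 2, the noise is at most $k^{-1/5}A$ with probability tending to one as $k\to\infty$. By (9) and Cauchy–Schwarz, the drift from level $l<\tau$ has supremum norm

$$\lesssim\frac1l\sum_{r\le\sqrt l}|e_r(l)|\sqrt r\lesssim\mathcal E_l^{1/2}\le l^{-1-\epsilon}$$

if $l<N^2$, and is zero otherwise. The drifts total $O(k^{-\epsilon})$. Hence $Q(\tau=\infty)\ge3/4$ for $k$ large, and $f\ge g_-/4$ on this event.

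*Step 6: conclusion.* On $\{\tau=\infty\}$ we have $\|f-g\|^2=\sum_r\bar e_r(\infty)^2$. For $N>k$, the expectation of this sum is at most a constant times

$$N^2E_Q\bar{\mathcal E}_{N^2}+\sum_{l\ge N^2}N^3l^{-\beta-5/2}+\sum_{r>N}\big(g_r^2+r^{-2\beta-1}\big)\lesssim N^{-2\beta}.$$

The three terms account for the modes $r\le N$ at level $N^2$, their later noise, and the modes $r>N$. So the event in the lemma has $Q$-probability at least $1/2$ for large $C$. By the entropy inequality, its conditional prior probability is at least $\exp\{-2(\mathrm{KL}+\log2)\}\ge e^{-CN}$. □

### A.6 Proof of Theorem 3

For $\alpha\ge\alpha_0$ put

$$a=\min(\alpha,\beta),\qquad N=N(\alpha)=\lceil n^{1/(2a+1)}\rceil,\qquad N_*=N(\beta).$$

Uniformly in $\alpha$, we have $N\ge N_*$, $N^{-a}\asymp\sqrt{N/n}$ and $N^3=o(n)$. Lemma 3 applies to $\Pi_\alpha^{K_n}$ with $a$ in place of $\alpha$. Let $\mathcal L(f)=\prod_{i\le n}(f/g)(X_i)$.

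*The denominator.* Lemma 5 applies with $N_*$ for $\alpha\in[\beta,\beta+1/\log n]$, an interval of hyperprior mass $\gtrsim1/\log n$. On the event of that lemma, $\int g\log(g/f)$ and $\int g\log^2(g/f)$ are at most $\varepsilon^2=CN_*^{-2\beta}$.

Lemma 8.1 of Ghosal et al. (2000) states that the average of $\mathcal L$ over such a set is at least $e^{-2n\varepsilon^2}$, outside probability $1/(n\varepsilon^2)$. So, with probability tending to one,

$$\int\mathcal L\,d\Pi\ge e^{-C_1N_*}.$$

Fix $B=C_1+1$.

*The test.* Let $\Omega_n$ be the event that, for every integer $N\in[N_*,N(\alpha_0)]$ and every polynomial $\phi$ of degree at most $N$ with $\|\phi\|=1$,

$$\Big|\frac1n\sum_i\phi(X_i)-\int\phi g\Big|\le C_2\sqrt{N/n}.$$

Such $\phi$ satisfy $\|\phi\|_\infty\le N+1$. Bernstein's inequality on a $1/2$-net gives $\Pr_g(\Omega_n)\to1$ for large $C_2$.

Fix $\alpha$ and an environment in $\mathcal G_N$ with $z=\|f-g\|\ge\varrho N^{-a}$. Lemma 3 gives $\|f\|_\infty\lesssim1+Nz$, and then

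$$\|(f-g)-H_N(f-g)\|\le C_B(1+Nz)N^{-a}\le z/2$$

for large $\varrho$ and $n$, because $a\ge\alpha_0>1$.

Let $\phi$ be $H_N(f-g)$ normalized. On $\Omega_n$, the empirical mean of $\phi$ falls below $\int\phi f$ by at least $z/4$, provided $\varrho$ is large. By Bernstein's inequality, enlarging $\varrho$ once more,

$$\Pr\nolimits_f(\Omega_n)\le\exp\Big(-\frac{\kappa nz^2}{1+Nz}\Big)\le e^{-BN}.$$

Fubini's theorem and Lemma 3 now give, uniformly in $\alpha$,

$$E_g\Big[1_{\Omega_n}\int_{\|f-g\|\ge\varrho N^{-a}}\mathcal L\,d\Pi_\alpha^{K_n}\Big]\le6e^{-BN_*}.\tag{19}$$

*Rough lattices.* As in Ghosal et al. (2008), these are removed by their small prior mass. Take $\kappa$ from Lemma 4 for this $\varrho$, and put $D=\max(2,B/\kappa)$.

If $N\ge DN_*$, then $a=\alpha$ and $N^2\le K_n$. By Lemma 4, the ball omitted in (19) has prior mass at most $e^{-\kappa N}\le e^{-BN_*}$.

If $N<DN_*$, that ball has radius at most $\varrho\sqrt{DN_*/n}\le Mn^{-\beta/(2\beta+1)}$ for a suitable $M$.

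Integrating over $\alpha$,

$$E_g\Big[1_{\Omega_n}\int_{\|f-g\|>Mn^{-\beta/(2\beta+1)}}\mathcal L\,d\Pi\Big]\le7e^{-(C_1+1)N_*}.$$

Together with the bound on the denominator, this proves the first assertion. For $\Pi_\beta^{K_n}$ the same argument applies with $\alpha=\beta$ alone. □
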